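\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Constant Fisher-Rao curvature in smooth univariate exponential families with a concentration point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider exponential families of smooth positive densities on an interval or a circle, with at least two parameters. We assume that there is a concentration point, a nondegenerate point around which the distributions can be made to concentrate. This holds for the beta and gamma families, and for every family with sufficient statistic $(x,V(x))$ and $V''>0$. In this class, we prove that the Fisher-Rao metric has constant sectional curvature if and only if the family is equivalent to the normal or to the inverse Gaussian family. For every two-parameter family of the class, the curvature tends to $-1/2$ as the distribution concentrates. We show that if it is equal to $-1/2$, then the Laplace expansion of the normalizing constant converges, and we deduce from a two-point moment problem that the sufficient statistic lies on a conic.
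\end{abstract}

\section{Introduction}

The Fisher information turns a parametric family of probability distributions into a Riemannian manifold \cite{rao1945}, on which distributions can be compared, interpolated and averaged. The model case is the normal family. It is a hyperbolic plane of curvature $-1/2$, so that its geodesics and distances are explicit and its centroids are unique \cite{atkinson1981}. The inverse Gaussian family has the same constant curvature \cite{lauritzen1987,khan2021}. Other classical families only come close. Le Brigant and Puechmorel \cite{lebrigant2019} showed that the curvature of the beta family is negative and tends to $-1/2$ for large parameters, and they related this asymptotically hyperbolic behavior to the central limit theorem; see also \cite{lebrigant2021}. This raises two questions: how general is this limit, and for which families is the hyperbolic geometry exact?

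For an exponential family, constant curvature is a partial differential equation on the potential function, and this equation has many solutions. Peng and Zhang \cite{peng2019} construct several classes of them, and leave open the problem of finding densities with a given potential. Khan and Zhang \cite{khan2021} compare different Hessian structures on the hyperbolic plane. Cort\'es Oyarce and Petrache \cite{cortes2026} prove that the two-parameter families that are everywhere extremal for a skewness inequality have constant curvature, and give examples. The classifications that we know of concern other properties: constant \emph{Hessian} sectional curvature for one-parameter families \cite{molitor2019,tojo2026}, and exactness of the renormalized saddlepoint approximation, which singles out the normal, gamma and inverse Gaussian distributions \cite{daniels1980,blaesild1985}.

Here we answer both questions for exponential families of smooth positive densities of one variable that have a concentration point (Definition \ref{def:conc}). With two parameters, the curvature always tends to $-1/2$ as the distribution concentrates at such a point. With any number $d\geq 2$ of parameters, \emph{the sectional curvature is constant only for the normal and the inverse Gaussian families}, up to equivalence. No symmetry, analyticity or special form of the potential is assumed.

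The proof confronts the curvature equation with the fact that the normalizing constant is an integral over a curve. The Laplace expansion of such an integral is usually divergent, as Stirling's series is for the beta family. We show that constant curvature makes it converge, and that convergence forces the curve to be a conic. Two classical techniques are used. The estimates for the curvature equation follow the theory of Fuchsian equations \cite{nagumo1942,baouendi1973,gerard1996}. The recovery of a curve from sums over its intersections with lines is modeled on the converse of Abel's theorem \cite{griffiths1976,henkin1999}. We prove the statements that we need from both.

Section \ref{sec:geometry} describes the curvature near a concentration point. Section \ref{sec:constant} contains the classification, together with a local version in which the curvature is only assumed to converge fast enough.

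\section{Geometry of univariate exponential families}\label{sec:geometry}

\subsection{The statistical manifolds}

Let $\X$ be an open interval or a circle, and let $T:\X\to\R^d$ and $w:\X\to(0,\infty)$ be of class $C^\infty$, with $d\geq2$. We set
\begin{equation*}
L(\theta)=\int_\X e^{\theta\cdot T(x)}w(x)\,dx,\qquad \varphi=\ln L,\qquad p_\theta(x)=e^{\theta\cdot T(x)-\varphi(\theta)}w(x).
\end{equation*}
The parameter space $\Theta$ is the interior of $\{L<\infty\}$, assumed non empty, and we call $\{p_\theta,\theta\in\Theta\}$ a \emph{smooth family}. Two families are \emph{equivalent} if an invertible affine map of $\R^d$ transforms the set of laws of $T$ in the first into the set of laws of $T$ in the second. For instance, the log-normal family is equivalent to the normal one. Our two reference families are
\begin{equation}\label{eq:models}
\begin{aligned}
&\text{normal:} && T(y)=(y,y^2), && w(y)=1, && y\in\R,\\
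&\text{inverse Gaussian:} && T(y)=(y,1/y), && w(y)=y^{-3/2}, && y>0.
\end{aligned}
\end{equation}

\begin{definition}\label{def:conc}
A point $x_0\in\X$ is a \emph{concentration point}, with direction $\eta\in\R^d$, if
\begin{itemize}
\item[(C1)] $T'(x_0),\hdots,T^{(d)}(x_0)$ are linearly independent and $\eta\cdot T''(x_0)<0$,
\item[(C2)] for every neighborhood $J$ of $x_0$ there is $a>0$ such that
\begin{equation*}
\eta\cdot\big(T(x_0)-T(x)\big)\geq a\,(1+|T(x)|),\qquad x\notin J.
\end{equation*}
\end{itemize}
\end{definition}

With two parameters, the existence of such a point is a mild condition.

\begin{proposition}\label{prop:examples}
Let $d=2$.
\begin{itemize}
\item[(i)] If $T(x)=(x,V(x))$ on an interval and $V''>0$, every point is a concentration point.
\item[(ii)] A concentration point exists if $T$ is a proper embedding whose closed convex hull contains no line, or if $T$ extends to a smooth embedding of a compact interval whose image is not contained in a line.
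\end{itemize}
\end{proposition}
\begin{proof}
In case (i), take $\eta=(V'(x_0),-1)$. The left-hand side of (C2) is the height of the graph above its tangent, which by convexity dominates $1+|x|$ outside $J$. It then also dominates $|V(x)|$.

In case (ii), there is a non empty open set of vectors $\eta$ for which $\eta\cdot T\leq M-a|T|$ for some $M,a>0$, and for which the maximum of $\eta\cdot T$ is attained, and not at an endpoint. For almost every such $\eta$ it is attained at a single point $x_0$, since the support function of $T(\X)$ is differentiable almost everywhere. By Sard's theorem applied to the unit normal, almost no $\eta$ is normal to the curve at a point where $T'$ and $T''$ are dependent. This gives (C1), and (C2) follows by compactness.
\end{proof}

After a change of variable and an affine transformation of $T$, case (i) contains the beta family, for which $V(x)=\ln(1+e^x)$, the gamma family, for which $V(x)=e^x$, the families \eqref{eq:models}, and all their truncations to subintervals. Case (ii) contains the von Mises family.

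\subsection{The Fisher-Rao metric and the central limit theorem}

From now on, $x_0$ is a concentration point. The Fisher-Rao metric $g=\mathrm{Hess}\,\varphi$ is real analytic on $\Theta$, and positive definite by (C1). Equivalent families are isometric. Tangent vectors can be identified with centered affine functions of $T$, and the second and third derivatives $\varphi_{ij}$ and $\varphi_{ijk}$ are then their second and third moments. We use the standard expressions for the curvature of a Hessian metric \cite{totaro2004}. In an orthonormal basis,
\begin{equation}\label{eq:sec}
K(e_i,e_j)=\frac14\sum_{k=1}^d\big(\varphi_{ijk}^2-\varphi_{iik}\varphi_{jjk}\big),
\end{equation}
and when $d=2$, in an arbitrary basis,
\begin{equation}\label{eq:det}
K=-\frac{1}{4(\det g)^2}\left|\begin{matrix}
\varphi_{11}&\varphi_{12}&\varphi_{22}\\
\varphi_{111}&\varphi_{112}&\varphi_{122}\\
\varphi_{112}&\varphi_{122}&\varphi_{222}
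\end{matrix}\right|.
\end{equation}

\begin{proposition}\label{prop:hermite}
Let $\theta_0\in\Theta$. There are orthonormal bases at the points $\theta_0+t\eta$ such that, as $t\to+\infty$,
\begin{equation*}
K(e_1,e_j)\to\frac14\quad(2\leq j<d),\qquad K(e_1,e_d)\to-\frac d4.
\end{equation*}
In particular, if the sectional curvature is constant, then $d=2$ and $K=-1/2$.
\end{proposition}
\begin{proof}
These points belong to $\Theta$ because $\eta\cdot T$ is bounded above. Choose a coordinate $z$ near $x_0$ such that $\eta\cdot(T(x_0)-T)=z^2/2$. By (C1) there are affine functions $f_1,\hdots,f_d$ of $T$ with $f_j=z^j+O(z^{d+1})$. By (C2), the complement of a neighborhood of $x_0$ has an exponentially small contribution to every moment of $T$. Rescaling $z$ by $\sqrt t$, we find that the joint moments of the variables $t^{j/2}f_j$ converge to those of the $Z^j$, where $Z$ is standard normal.

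Center and orthonormalize the $f_j$. In the resulting basis $\varphi_{ijk}\to E(H_iH_jH_k)$, where the $H_j$ are the orthonormal Hermite polynomials of $Z$. Recall that $H_1H_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$. Hence $\sum_k\varphi_{1jk}^2$ tends to $2j+1$ if $2\leq j<d$, and to $d$ if $j=d$. Since $H_1^2-1=\sqrt2H_2$, the sum $\sum_k\varphi_{11k}\varphi_{jjk}$ tends to $E((H_1^2-1)H_j^2)=2j$. We conclude with \eqref{eq:sec}.
\end{proof}

\subsection{Some properties of the Laplace expansion}\label{sec:laplace}

We now take $d=2$. After an affine transformation of $T$, we have $T(x_0)=0$ and $\eta=(0,-1)$, and $T_1$ is a local coordinate, which we call $x$. Near $x=0$ we can then write
\begin{equation*}
T(x)=(x,V(x)),\qquad w(x)=e^{U(x)},\qquad V(0)=V'(0)=0,\quad V''(0)>0.
\end{equation*}
We parameterize a cone around $\eta$ by
\begin{equation*}
\theta=(tm,-t),\qquad \eps=1/t.
\end{equation*}
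The letters $r$ and $M$ will denote positive constants, respectively small and large, which may change from line to line. If $m\in\C$, $|m|\leq a/2$ and $t$ is large, (C2) gives $\mathrm{Re}(\theta\cdot T)\leq\theta_0\cdot T-at(1+|T|)/4$ outside $J$. Therefore, for some $a'>0$,
\begin{equation}\label{eq:tail}
\int_{\X\setminus J}e^{\theta\cdot T}w\,dx=O(e^{-a't}),
\end{equation}
uniformly on this complex disc. The integral is holomorphic in $m$, and its derivatives in $(m,t)$ satisfy the same estimate.

Let $\xi(m)$ be the solution of $V'(\xi)=m$ near $0$, and let $F(m)=m\xi-V(\xi)$ be the Legendre transform of $V$. We define $h$ by
\begin{equation}\label{eq:h}
\varphi(tm,-t)=tF(m)-\frac12\ln t+h(m,\eps).
\end{equation}
Its expansion involves the normalized derivatives
\begin{equation*}
u_j=\frac{U^{(j)}}{(V'')^{j/2}}\quad(j\geq1),\qquad v_j=\frac{V^{(j)}}{(V'')^{j/2}}\quad(j\geq3),
\end{equation*}
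evaluated at $\xi(m)$. We give \emph{weight} $j$ to $u_j$ and weight $j-2$ to $v_j$. A \emph{universal polynomial of weight $n$} is a linear combination of monomials of weight $n$ whose coefficients do not depend on the family. The derivation $\delta=(V'')^{-1/2}\partial_x=(V'')^{1/2}\partial_m$ raises weights by one, since
\begin{equation}\label{eq:delta}
\delta u_j=u_{j+1}-\frac j2v_3u_j,\qquad \delta v_j=v_{j+1}-\frac j2v_3v_j.
\end{equation}

\begin{proposition}\label{prop:laplace}
The function $h$ is smooth for real $|m|\leq r$ and $0\leq\eps\leq r$. Let $\sum_k h_k(m)\eps^k$ be its Taylor series at $\eps=0$. Then $h_0=U(\xi)-\frac12\ln(V''(\xi)/2\pi)$, and for $(i,k)\neq(0,0)$, the quantity $(V'')^{i/2}\partial_m^ih_k$ is a universal polynomial of weight $2k+i$. For $k\geq1$,
\begin{equation}\label{eq:hk}
h_k=\frac{u_{2k}}{2^kk!}-\frac{v_{2k+2}}{2^{k+1}(k+1)!}+\text{terms of degree at least two}.
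\end{equation}
\end{proposition}
\begin{proof}
By the Morse lemma with a parameter, there is a local change of variable $x=X(z,m)$ such that
\begin{equation}\label{eq:morse}
V(X)-mX+F(m)=z^2/2,\qquad \partial_zX>0.
\end{equation}
Let $W=w(X)\,\partial_zX$, and multiply it by a cutoff function equal to $1$ near $z=0$. By \eqref{eq:tail}, $e^h$ is equal to $\sqrt{2\pi}\,E\,W(\sqrt\eps Z,m)$ up to an error that is exponentially small with all its derivatives. This expectation is given by the heat semigroup, so it is smooth up to $\eps=0$, and its value there gives $h_0$. Expanding instead the integrand at $x=\xi+\sqrt{\eps/V''}\,Z$ gives the usual identity of formal series
\begin{equation}\label{eq:formal}
\sum_{k\geq1}h_k\eps^k=\ln E\exp\bigg(\sum_{j\geq1}\frac{u_j}{j!}\eps^{j/2}Z^j-\sum_{j\geq3}\frac{v_j}{j!}\eps^{j/2-1}Z^j\bigg).
\end{equation}
This proves \eqref{eq:hk} and the case $i=0$. The other cases follow from \eqref{eq:delta}, $\delta V''=v_3V''$ and $\delta h_0=u_1-v_3/2$.
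\end{proof}

\subsection{Expansion of the curvature}

For functions of $(m,\eps)$, a prime denotes $\partial_m$ and a dot denotes $D=\eps\partial_\eps$. We set
\begin{equation*}
A=F''+\eps h'',\qquad B=(D+1)h',\qquad C=D(D+1)h.
\end{equation*}

\begin{proposition}\label{prop:curv}
The curvature is given by
\begin{equation}\label{eq:K}
K=-\frac12-\frac{\mathcal E}{\big(A(1+2C)-2\eps B^2\big)^2},
\end{equation}
where
\begin{align*}
\mathcal E={}&A^2(\dot C-C-2C^2)+A\dot A\dot C-\big(\tfrac12+C\big)\dot A^2\\
&+\eps\Big[A(4CB^2-3B\dot B-\dot B^2)+\dot AB(2B+\dot B)+A'\Big(\big(\tfrac12+C\big)\dot B-B\dot C\Big)-2\eps B^4\Big].
\end{align*}
\end{proposition}
\begin{proof}
At the point $\theta$ we use the basis $e_1=(1,0)$, $e_2=-\theta$. The derivative of $\varphi$ taken $i$ times along $e_1$ and $j$ times along $e_2$ is $D(D+1)\cdots(D+j-1)\,(\eps\partial_m)^i\varphi$. From \eqref{eq:h} we obtain
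\begin{gather*}
\varphi_{11}=\eps A,\qquad\varphi_{12}=\eps B,\qquad\varphi_{22}=\tfrac12+C,\\
\varphi_{111}=\eps^2A',\quad\varphi_{112}=\eps(A+\dot A),\quad\varphi_{122}=\eps(2B+\dot B),\quad\varphi_{222}=1+2C+\dot C.
\end{gather*}
Thus $2\det g=\eps(A(1+2C)-2\eps B^2)$, and expanding the determinant in \eqref{eq:det} gives $2(\det g)^2+\eps^2\mathcal E$.
\end{proof}

This computation applies to any potential of the form \eqref{eq:h}, and gives $K=-1/2$ when $h$ is constant. This is the case for the families \eqref{eq:models}, whose normalizing constants at $(tm,-t)$ are $\sqrt{\pi/t}\,e^{tm^2/4}$ and, for $m<0$, $\sqrt{\pi/t}\,e^{-2t\sqrt{-m}}$. Since $F$ can be any function with $F''>0$, it also shows that the equation $K=-1/2$ has an infinite-dimensional set of solutions.

\begin{proposition}\label{prop:coeff}
The curvature is a smooth function of $(m,\eps)$ up to $\eps=0$, with Taylor series
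\begin{equation*}
-\frac12+\sum_{k\geq2}K_k(m)\,\eps^k,
\end{equation*}
where $K_k$ is a universal polynomial of weight $2k$. Up to terms of degree at least two,
\begin{equation}\label{eq:linear}
K_2=\frac18v_6-\frac34u_4+\cdots,\qquad K_3=\frac1{16}v_8-\frac12u_6+\cdots.
\end{equation}
\end{proposition}
\begin{proof}
The denominator in \eqref{eq:K} does not vanish at $\eps=0$. The function $C$ and all dotted quantities are $O(\eps)$, and $\dot C-C=O(\eps^2)$, so that $\mathcal E=O(\eps^2)$.

The quotient in \eqref{eq:K} is unchanged if we multiply $A$ and $\dot A$ by $V''$, $B$ and $\dot B$ by $(V'')^{1/2}$, and $A'$ by $(V'')^{3/2}$. Give weight $-2$ to $\eps$, and note that $V''F''=1$ and $(V'')^{3/2}F'''=-v_3$. By Proposition \ref{prop:laplace}, the normalized series $A$ and $C$ have weight $0$, and $B$ and $A'$ have weight $1$. The denominator now has constant term $1$, and so $K_k$ is a universal polynomial of weight $2k$.

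The normalized $A-1$, $B$, $C$ and $A'$ vanish when all the $u_j$ and $v_j$ do. The linear part of $K+1/2$ is therefore that of $C-\dot C=-(D^3-D)h$, and \eqref{eq:linear} follows from \eqref{eq:hk}.
\end{proof}

For example, inserting Stirling's series in the curvature formula of \cite{lebrigant2019} gives, for the beta distribution $B(t\alpha,t\beta)$,
\begin{equation*}
K=-\frac12+\frac1{18t^2}\bigg(\frac1{\alpha^2}+\frac1{\beta^2}+\frac1{(\alpha+\beta)^2}\bigg)+O(t^{-3}).
\end{equation*}

\section{Families of constant curvature}\label{sec:constant}

We can now state the classification and its local version.

\begin{theorem}\label{thm:main}
Consider a smooth family with $d\geq2$ parameters that has a concentration point. Its Fisher-Rao metric has constant sectional curvature if and only if the family is equivalent to the normal family or to the inverse Gaussian family.
\end{theorem}

\begin{theorem}\label{thm:local}
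There is an absolute constant $N$ with the following property. Consider a smooth two-parameter family with a concentration point $x_0$ of direction $\eta$. Then $K(\theta)=-1/2+O(|\theta|^{-2})$ as $\theta\to\infty$ in some open cone containing $\eta$. If the error is $O(|\theta|^{-N})$ in such a cone, then there is a coordinate $y$ near $x_0$ in which the densities are proportional to
\begin{equation*}
\exp(\alpha y+\beta y^2)\qquad\text{or}\qquad y^{-3/2}\exp(\alpha y+\beta/y),
\end{equation*}
where $(\alpha,\beta)$ is an invertible affine function of $\theta$.
\end{theorem}

We keep the notations of Section \ref{sec:laplace}. In the next three subsections, we find the germs $(U,V)$ for which
\begin{equation}\label{eq:flat}
K_k=0\ \text{ for all }k\geq2,\text{ on a common neighborhood of }m=0.
\end{equation}

\subsection{Convergence of the Laplace expansion}

\begin{proposition}\label{prop:conv}
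If \eqref{eq:flat} holds, then $U$ and $V$ are analytic near $0$, and the series $\sum_kh_k(m)\eps^k$ defines a holomorphic function near the origin of $\C^2$.
\end{proposition}
\begin{proof}
By \eqref{eq:delta} and \eqref{eq:linear}, the polynomials $\delta^2K_2$ and $K_3$ have weight $6$ and linear parts $\frac18v_8-\frac34u_6$ and $\frac1{16}v_8-\frac12u_6$. The determinant of these two forms is $-1/64$, and the nonlinear terms only involve variables of weight at most $5$. The equations $\delta^2K_2=K_3=0$ therefore give
\begin{equation}\label{eq:ode}
u_6=R(u_1,\hdots,u_5,v_3,\hdots,v_7),\qquad v_8=\tilde R(u_1,\hdots,u_5,v_3,\hdots,v_7),
\end{equation}
for universal polynomials $R$ and $\tilde R$. This is an analytic system of ordinary differential equations solved for $U^{(6)}$ and $V^{(8)}$, so $U$ and $V$ are analytic. By Proposition \ref{prop:laplace}, the functions $F$, $1/F''$ and $h_k$ are then holomorphic near a common closed disc $|m|\leq r$, with $r\leq1$.

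Both $A-F''=\eps h''$ and $\dot A=\eps(D+1)h''$ contain a factor $\eps$. After division by $(F'')^2$, the equation $\mathcal E=0$ thus takes the form
\begin{equation}\label{eq:fuchs}
(D^3-D)h=2\big(D(D+1)h\big)^2+\eps P,
\end{equation}
where $P$ is a polynomial in $\eps$ and the $D^j\partial_m^ih$, $1\leq i+j\leq3$, whose coefficients are bounded holomorphic functions of $m$. By \eqref{eq:flat}, the formal series $\sum h_k\eps^k$ solves \eqref{eq:fuchs}.

We use Nagumo's norms $\|f\|_n=\sup_{|m|<r}(r-|m|)^n|f(m)|$. They decrease with $n$ and satisfy
\begin{equation*}
\|f_1f_2\|_{n_1+n_2}\leq\|f_1\|_{n_1}\|f_2\|_{n_2},\qquad\|f'\|_{n+1}\leq e(n+1)\|f\|_n,
\end{equation*}
the latter by Cauchy's estimate on the disc of center $m$ and radius $(r-|m|)/(n+1)$. Let $n$ bound the degree of $P$, as well as the total number of derivatives $\partial_m$ acting on $h$ in any monomial of $P$. Set $a_k=(k+1)^3\|h_k\|_{nk}$, so that
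\begin{equation*}
\|k^j\partial_m^ih_k\|_{nk+i}\leq Ma_k,\qquad i+j\leq3.
\end{equation*}
The coefficient of $\eps^k$ on the left of \eqref{eq:fuchs} is $(k^3-k)h_k$, and $(k+1)^3\leq5(k^3-k)$ for $k\geq2$. The coefficient of $\eps^k$ in $\eps P$ is a sum of products of factors $k_l^{j_l}\partial_m^{i_l}h_{k_l}$ with $\sum k_l\leq k-1$, and hence $\sum(nk_l+i_l)\leq nk$. Taking the norm $\|\cdot\|_{nk}$, we see that the formal series $S=\sum_{k\geq1}a_k\eps^k$ is dominated, coefficient by coefficient, by
\begin{equation*}
M\big(S^2+\eps(1+\eps+S)^n\big).
\end{equation*}
For $k=1$ this is ensured by enlarging $M$. The coefficient of $\eps^k$ in this expression only involves $a_1,\hdots,a_{k-1}$. By induction, $S$ is dominated by the solution of $\bar S=M(\bar S^2+\eps(1+\eps+\bar S)^n)$, $\bar S(0)=0$, which is analytic by the implicit function theorem. Hence $|h_k(m)|\leq M^{k+1}$ for $|m|\leq r/2$.
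\end{proof}

\subsection{A two-point moment problem}

A line close to a tangent, on the inner side of the curve, cuts a small arc in two points. The Laplace expansion contains the moments of a measure carried by these two points. The points can be recovered from the moments with Hankel determinants, as for the boundary points of a moment space \cite{dette1997}. The following statement makes no reference to the curvature.

\begin{proposition}\label{prop:conic}
Suppose that $U$ and $V$ are analytic near $0$ and that $\sum_kh_k(m)\eps^k$ defines a holomorphic function near the origin of $\C^2$. Then the graph of $V$ near $0$ lies on a nondegenerate conic.
\end{proposition}
\begin{proof}
The functions $X$ and $W=w(X)\partial_zX$ of \eqref{eq:morse} are now holomorphic near $(0,0)$. Set $X_\pm=X(\pm z,m)$, $W_\pm=W(\pm z,m)$ and
\begin{equation*}
c_j=W_+X_+^j+W_-X_-^j,\qquad j=0,1,2,3.
\end{equation*}
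These moments are even in $z$, so they are holomorphic functions of $\tau=z^2/2$ and $m$ near $(0,0)$.

We first show that they are entire in $\tau$. Differentiating \eqref{eq:h} with respect to $\theta_1$ gives
\begin{equation*}
e^{-tF(m)}\int_\X T_1^je^{\theta\cdot T}w\,dx=t^{-1/2}(F'+\eps\partial_m)^je^h\sim\sum_{k\geq0}\ell_{jk}(m)\,t^{-k-1/2},
\end{equation*}
and by assumption $|\ell_{jk}(m)|\leq M^{k+1}$ on a complex disc $|m|<r$. For small real $m$, the left-hand side equals $\int_0^{\tau_0}e^{-t\tau}c_j(\tau,m)(2\tau)^{-1/2}d\tau$ for some small $\tau_0>0$, up to an exponentially small error. Comparing the two asymptotic expansions, we find
\begin{equation*}
c_j(\tau,m)=\sqrt2\sum_{k\geq0}\frac{\ell_{jk}(m)}{\Gamma(k+1/2)}\,\tau^k.
\end{equation*}
This series extends $c_j$ holomorphically to $\C\times\{|m|<r\}$.

Now consider the quadratic polynomial in $x$
\begin{equation*}
Q(x;\tau,m)=\left|\begin{matrix}c_0&c_1&c_2\\c_1&c_2&c_3\\1&x&x^2\end{matrix}\right|,
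\end{equation*}
with leading coefficient $H=c_0c_2-c_1^2$. For small $(\tau,m)$ we have
\begin{equation*}
H=W_+W_-(X_+-X_-)^2,\qquad Q=H\,(x-X_+)(x-X_-),
\end{equation*}
and $H\neq0$ if $\tau\neq0$. By \eqref{eq:morse}, and after shrinking $r$, each of the entire functions
\begin{equation*}
G_m(x,y)=Q\big(x;\,y-mx+F(m),\,m\big),\qquad|m|<r,
\end{equation*}
vanishes on the complex graph of $V$ near the origin.

The set $\Omega=\{y\in\C,\ H(y,0)\neq0\}$ has a discrete complement, and so it is connected. For $y\in\Omega$, let $x_+(y)$ and $x_-(y)$ be the roots of $Q(\cdot\,;y,0)$. The sum and the product of the two numbers $G_m(x_\pm(y),y)$ are symmetric in the roots, hence holomorphic on $\Omega$. They vanish for small $y$, because the points $(x_\pm(y),y)$ are then on the graph of $V$. It follows that
\begin{equation}\label{eq:allm}
G_m(x_\pm(y),y)=0\qquad\text{for all }y\in\Omega\text{ and }|m|<r.
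\end{equation}

We use the freedom in $m$ to bound the roots. Fix $y_0\in\Omega$. By continuity, there are $r_1\in(0,r)$ and $M$ such that for $|m|\leq r_1$, the polynomial $Q(\cdot\,;y_0+F(m),m)$ has degree two and roots of modulus at most $M$. Let $y\in\Omega$ and $x=x_\pm(y)$, and suppose that $r_1|x|>|y-y_0|$. Taking $m=(y-y_0)/x$ in \eqref{eq:allm} gives $Q(x;y_0+F(m),m)=0$, so that $|x|\leq M$. In all cases,
\begin{equation*}
|x_\pm(y)|\leq M+|y-y_0|/r_1,\qquad y\in\Omega.
\end{equation*}
The functions $\sigma_1=x_++x_-$ and $\sigma_2=x_+x_-$ therefore have removable singularities outside $\Omega$. By Liouville's theorem, they are polynomials of degrees at most one and two. They are real, since the roots are real for small $y>0$. The graph of $V$ thus lies on the conic $x^2-\sigma_1(y)x+\sigma_2(y)=0$, which is nondegenerate because $V''(0)\neq0$.
\end{proof}

\subsection{Densities on a conic}

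For $\kappa\in\R$, let $\gamma_\kappa$ be the plane curve defined by
\begin{equation*}
\gamma'''+\kappa\gamma'=0,\qquad\gamma(0)=0,\quad\gamma'(0)=(1,0),\quad\gamma''(0)=(0,1).
\end{equation*}
For $\kappa=0,1,-1$ it is respectively $(s,s^2/2)$, $(\sin s,1-\cos s)$ and $(\sinh s,\cosh s-1)$. Every germ of nondegenerate conic is an affine image of one of these three germs at $s=0$. Moreover, the translations of $s$ are induced by affine maps of the plane.

\begin{proposition}\label{prop:density}
If \eqref{eq:flat} holds, then after an affine transformation of $T$ and a multiplication of $w$ by the exponential of an affine function of $T$, there is a coordinate $s$ centered at $x_0$ in which
\begin{equation}\label{eq:local}
T=\gamma_0(s),\quad w\,dx=ds,\qquad\text{or}\qquad T=\gamma_{-1}(s),\quad w\,dx=e^{-s/2}ds.
\end{equation}
\end{proposition}
\begin{proof}
Consider the family defined by $T=\gamma_\kappa(s)$ and a measure $e^{f(s)}ds$ on a small interval around $0$, for any real $\kappa$ and smooth $f$. Set
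\begin{equation*}
\nu=f'''+\kappa f'.
\end{equation*}
We compute $K_2$ and $K_3$ by invariance. Give weight $2$ to $\kappa$ and weight $i$ to $f^{(i)}(0)$. Inverting the series $x=s-\kappa s^3/6+\cdots$ shows that, at the origin, $u_j$ and $v_j$ are polynomials of weights $j$ and $j-2$ in these variables. Hence $K_k(0)$ is a polynomial of weight $2k$ in $\kappa$, $f'(0)$, $f''(0)$, $\nu(0)$, $\nu'(0),\hdots$, where $\nu^{(i)}(0)$ has weight $i+3$.

Adding a linear function of $T$ to $f$ changes $f'(0)$ and $f''(0)$ arbitrarily, and leaves $\nu$ unchanged. It translates $\theta$, which changes $m$ by $O(\eps)$ and $\eps$ by $O(\eps^2)$. By Proposition \ref{prop:coeff}, it therefore preserves $K_2$, and it also preserves $K_3$ when $K_2$ vanishes identically.

It follows that $K_2(0)=b_1\nu'(0)+b_2\kappa^2$ for absolute constants $b_1,b_2$. Taking $\kappa=0$ in \eqref{eq:linear} gives $b_1=-3/4$. With $y=e^s$, the inverse Gaussian family corresponds to $\kappa=-1$, $f=-s/2$ and $\nu=1/2$, which gives $b_2=0$. The order of vanishing of $K+1/2$ along a ray is invariant under affine transformations of $T$, so we may apply this at each point of the arc. Thus $K_2$ vanishes identically if and only if $\nu$ is constant.

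When $\nu$ is constant, the same argument gives $K_3(0)=b_3\nu^2+b_4\kappa^3$. To find $b_3$, take $V=x^2/2$ and $U=\lambda x^3$, so that $\kappa=0$ and $\nu=6\lambda$. At $m=0$ the only nonzero variable is $u_3$, and $\partial_m^ih_k(0)$ vanishes unless $3$ divides $2k+i$. From \eqref{eq:formal} and the expression of $h_0$,
\begin{equation*}
h_0'''(0)=6\lambda,\qquad h_1'(0)=3\lambda,\qquad h_3(0)=\frac{\lambda^2}2E(Z^6)=\frac{15}2\lambda^2.
\end{equation*}
At $m=0$ we thus have $A=1+O(\eps^3)$ and $C=90\lambda^2\eps^3+O(\eps^4)$, while $B$, $\dot B$ and $A'$ are all equal to $6\lambda\eps+O(\eps^2)$. Proposition \ref{prop:curv} gives
\begin{equation*}
\mathcal E=(180-144+18)\lambda^2\eps^3+O(\eps^4),
\end{equation*}
so that $K_3(0)=-54\lambda^2$ and $b_3=-3/2$. The inverse Gaussian family then gives $b_4=-3/8$, that is,
\begin{equation*}
K_3(0)=-\frac38\,(4\nu^2+\kappa^3).
\end{equation*}

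Now assume \eqref{eq:flat}. By Propositions \ref{prop:conv} and \ref{prop:conic}, we may take $T=\gamma_\kappa(s)$ near $x_0$, with $\kappa\in\{0,1,-1\}$. Then $\nu$ is constant and $4\nu^2+\kappa^3=0$, which leaves $(\kappa,\nu)=(0,0)$ and $(-1,\pm1/2)$. Replacing $s$ by $-s$ if necessary, we can assume that $\nu=1/2$ in the second case. Since $\nu$ determines $f$ up to an affine function of $T$, we obtain \eqref{eq:local}.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The first assertion is contained in Proposition \ref{prop:coeff}. On an interval where $K_2=K_3=0$, the relations \eqref{eq:ode} hold. Applying $\delta$ to them repeatedly expresses all the $u_j$ and $v_j$ as universal polynomials in the ten variables $u_1,\hdots,u_5,v_3,\hdots,v_7$. Each $K_k$ is then given by a universal polynomial $R_k$ in these variables. By Hilbert's basis theorem, there is $N\geq4$ such that all the $R_k$ belong to the ideal generated by $R_2,\hdots,R_{N-1}$. If $K+1/2=O(|\theta|^{-N})$ in a cone around $\eta$, then $K_2,\hdots,K_{N-1}$ vanish near $m=0$, and so \eqref{eq:flat} holds. We conclude with Proposition \ref{prop:density}, taking $y=s$ or $y=e^s$.
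\end{proof}

The asymptotic expansion does not distinguish the normal family from its truncations. To pass from the germ to the whole family, we use the exact curvature equation.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have seen that the families \eqref{eq:models} have curvature $-1/2$. Conversely, suppose that the sectional curvature is constant. By Proposition \ref{prop:hermite}, $d=2$ and $K=-1/2$. By Proposition \ref{prop:density}, we may assume that \eqref{eq:local} holds near $x_0$. Let $\mu$ be the image of $w\,dx$ by $T$, and let $\mu_0$ be the measure on $\R^2$ obtained by using \eqref{eq:local} for all $s\in\R$. It generates a family equivalent to one of \eqref{eq:models}, so it suffices to show that $\mu=\mu_0$.

In the two cases, the Laplace transform $L_0(tm,-t)$ of $\mu_0$ is
\begin{equation*}
\sqrt{\frac{2\pi}t}\;e^{tm^2/2}\qquad\text{or}\qquad\sqrt{\frac{2\pi}{t(1+m)}}\;e^{t(1-\sqrt{1-m^2})}.
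\end{equation*}
We write it as $t^{-1/2}\exp(tF(m)+h_0(m))$. Applying \eqref{eq:tail} to both measures gives $L-L_0=O(e^{-a't})$ on a complex disc $|m|\leq r$, which we shrink so that $|F|\leq a'/2$ on it. For small $\eps$, the function $q=\ln(L/L_0)$ is then holomorphic in $m$, and it is exponentially small as $\eps\to0$, with all its derivatives.

Both $h_0$ and $h_0+q$ solve \eqref{eq:fuchs} for real $m$, hence also for complex $m$. We subtract the two equations. The terms coming from $\eps P$ are linear combinations of the $\eps D^j\partial_m^iq$ with bounded coefficients, and for small $\eps$ the one containing $D^3q$ can be absorbed on the left. This gives
\begin{equation}\label{eq:diff}
|D^3q|\leq M\bigg(|Dq|+|D^2q|+\eps\sum_{i\geq1,\ i+j\leq3}|D^j\partial_m^iq|\bigg).
\end{equation}
Set $\sigma=\eps^{1/3}$, and let $Y$ be the vector with components $Y_{ij}=\sigma^iD^j\partial_m^iq$, $i+j\leq2$. We have
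\begin{equation*}
DY_{ij}=\frac i3Y_{ij}+\sigma^iD^{j+1}\partial_m^iq.
\end{equation*}
The last term is $Y_{i,j+1}$ if $i+j\leq1$, and $\sigma\partial_mY_{i-1,j+1}$ if $i+j=2$ and $i\geq1$. In the remaining case it is $D^3q$, which is bounded by $M(|Y|+\sigma|\partial_mY|)$ according to \eqref{eq:diff}. Since $3D=\sigma\partial_\sigma$, there is a constant $M$, now fixed, such that
\begin{equation*}
|\partial_\sigma Y|\leq M\big(|Y|/\sigma+|\partial_mY|\big).
\end{equation*}
The function $\Phi(\sigma,\rho)=\sigma^{-M}\sup_{|m|\leq\rho}|Y|$ is bounded for $\rho\leq r$ and small $\sigma$, and tends to $0$ with $\sigma$. Integrating the inequality $\partial_\sigma(\sigma^{-M}|Y|)\leq M\sigma^{-M}|\partial_mY|$ and using Cauchy's estimate, we get
\begin{equation*}
\Phi(\sigma,\rho)\leq\frac M{\rho'-\rho}\int_0^\sigma\Phi(\sigma',\rho')\,d\sigma',\qquad\rho<\rho'\leq r.
\end{equation*}
We iterate this $k$ times with steps $\rho'-\rho=r/2k$, and obtain
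\begin{equation*}
\Phi(\sigma,r/2)\leq\frac{(2Mk\sigma/r)^k}{k!}\sup\Phi\leq(2eM\sigma/r)^k\sup\Phi.
\end{equation*}
Letting $k\to\infty$ shows that $q=0$ for $|m|\leq r/2$ and small $\eps$. Thus $L=L_0$ on a non empty open subset of $\R^2$, and $\mu=\mu_0$ by uniqueness of the Laplace transform.
\end{proof}

The properties that make computations easy in the normal family are therefore lost, even locally, in all the other two-parameter families of our class but one.

\begin{corollary}
Consider a smooth two-parameter family with a concentration point. Suppose that some non empty connected open subset of $\Theta$ carries two linearly independent Killing fields, or a chart in which all geodesics are straight lines. Then the family is equivalent to the normal or to the inverse Gaussian family.
\end{corollary}
\begin{proof}
Two such Killing fields span the tangent plane on a non empty open set, on which $K$ is then locally constant. In the second case, $K$ is locally constant by Beltrami's theorem. Since $K$ is analytic and $\Theta$ is convex, $K$ is constant and Theorem \ref{thm:main} applies.
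\end{proof}

Theorem \ref{thm:main} does not extend to arbitrary exponential families. The trinomial family, which is discrete, has curvature $1/4$. The asymmetric Laplace family, whose statistic $(x,|x|)$ has a corner, is flat: its normalizing constant is homogeneous, so the rows of \eqref{eq:det} are dependent. Finally, adding an independent gamma variable to the second statistic of the normal family gives densities on a plane domain, with potential $tm^2/4-p\ln t$ and curvature $-1/(4p)$, for any $p>1/2$.

\section{Conclusion and future work}

The limit $-1/2$ observed for the curvature of the beta manifold is shared by all smooth two-parameter families with a concentration point, and only the normal and inverse Gaussian families have this curvature everywhere. Three questions remain open. First, our proof gives no value for the constant $N$ of Theorem \ref{thm:local}. Second, we have not treated sample spaces of dimension $n\geq2$. There, $n$ independent normal or inverse Gaussian variables with a common precision $t$ give a hyperbolic space of curvature $-1/(2n)$, and we do not know whether other families carried by a smooth strictly convex hypersurface have constant curvature. Third, Theorem \ref{thm:main} finds all the families of our class that are isometric to the normal one. It is natural to ask whether the normal and inverse Gaussian families are the only pair in this class that is isometric without being equivalent.

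\end{document}
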